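# Sparse regression and safe screening with the Kullback-Leibler divergence in few passes over the dictionary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe screening for $\ell_1$-regularized Kullback-Leibler regression needs a small duality gap. Known bounds on the number of passes over the dictionary needed to reach such a gap grow polynomially with the total count or depend on conditioning. We give a randomized algorithm that certifies a gap $\varepsilon_{\rm gap}$ in expected time
$$\tilde O\Big(Z+\sqrt{Z(m+n)N/\varepsilon_{\rm gap}}\Big),$$
where $Z$ is the size of the $m\times n$ dictionary and $N$ is the total count. The bound involves neither the values of the dictionary entries nor the regularization and smoothing parameters. For dense overcomplete dictionaries and counts of bounded mean, a constant gap is certified in nearly linear time, and every atom of relative margin $\delta$ is safely eliminated at the cost of $\tilde O(1/\delta)$ passes. For fixed $\delta$, this is optimal up to logarithms.

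***Index Terms*—** Safe screening, KL divergence, variance reduction, nearly linear time.

## 1. INTRODUCTION

Photon counts and word counts are commonly modeled as $y\sim\mathrm{Poisson}(Ax)$, with a dictionary $A\in\mathbb R_+^{m\times n}$ and an unknown $x\in\mathbb R_+^n$. A sparse estimate of $x$ is obtained by solving
$$\min_{x\ge0}\;P_\lambda(x):=\sum_{i=1}^m\Big(y_i\log\frac{y_i}{[Ax]_i+\epsilon}-y_i+[Ax]_i+\epsilon\Big)+\lambda\|x\|_1,\tag{1}$$
with $\lambda>0$ and $\epsilon\ge0$. We write $N=\|y\|_1$ and $Z=\mathrm{nnz}(A)+m+n$. A *pass* means $Z$ operations.

Safe screening [3, 4] proves that some coordinates of the solution vanish, so that their atoms can be discarded. Dantas, Soubies and Févotte [1, 2] brought this technique to problem (1). They used the local strong concavity of the dual and the fact that the dual solution is known wherever $y_i=0$. Such rules act only once the duality gap is small, so their cost is governed by the solver [5]. This paper asks how cheaply the required certificate can be produced.

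The reference data-independent guarantee is that of multiplicative updates, which for $\epsilon=0$ reach accuracy $\varepsilon_{\rm gap}$ in $O(N\log n/\varepsilon_{\rm gap})$ passes [6]; see also [7, 8]. Accelerated Bregman methods have no comparable a priori bound [9], and relative smoothness alone cannot provide one [10]. The linear rates in [11, 12, 13] have data-dependent constants. The stochastic method of [14] takes time $\tilde O(n^2N^2/\varepsilon_{\rm gap}^2)$. Screening calls for a gap on the scale of the smallest positive count. Even a full-gradient method with the accelerated rate $N/k^2$ would therefore guarantee it only after about $\sqrt N$ passes.

We show that $\tilde O\big(1+\sqrt{(m+n)N/(Z\varepsilon_{\rm gap})}\big)$ passes suffice for every instance. Randomness affects only the running time, so screening remains safe.

The closest bounds of this form are those of Carmon, Jin, Sidford and Tian for matrix games [15, 16]. Theirs scale with a norm of the matrix and, for games, with the inverse accuracy rather than its square root. Bounds free of such norms are known for positive linear programs [17, 18] and for non-negative least squares [19]. We borrow variance reduction inside a proximal loop from [15, 20, 21], the proximal point scheme from [22], and box-constrained quadratic steps from matrix scaling [23]. The new ingredients are a column rescaling that controls the cost of sampling, and a Lyapunov function that proves linear convergence of the sampled iteration without a width or smoothness bound.

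Section 2 states the results. Section 3 describes and analyzes the algorithm, and Section 4 gives examples and a lower bound.

**Notations** Products, quotients, inequalities, $\min$, $\max$, $\exp$ and the positive part $[\cdot]_+$ act entry-wise on vectors. The $j$-th column of $A$ is $a_j$, and $c_j=\lambda+\|a_j\|_1$. We set $\mathcal I=\{i:y_i=0\}$, $y_{\min}=\min_{i\notin\mathcal I}y_i$, $\psi(t)=t-1-\log t$ and $\|v\|_\pi^2=\sum_i\pi_iv_i^2$, with $0/0=0$. We assume that $y\neq0$ and that $A$ has no zero row. Real arithmetic, rounding, elementary functions and uniform random draws have unit cost. The symbol $\tilde O$ hides powers of $\log((m+n)N/\varepsilon_{\rm gap})$ only.

## 2. SAFE SCREENING FOR THE KL-$\ell_1$ PROBLEM

### 2.1. The Dual Problem

By [1, Theorem 1], the dual of (1) maximizes $D_\lambda(\theta)=\sum_i\big(y_i\log(1+\lambda\theta_i)-\epsilon\lambda\theta_i\big)$. In the variable $u=1+\lambda\theta$, its constraints are $u\ge0$ and $A^{\mathsf T}u\le c$. Solutions satisfy
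$$u^\star=\frac{y}{Ax^\star+\epsilon},\qquad x_j^\star\,(c_j-a_j^{\mathsf T}u^\star)=0.\tag{2}$$
Following [1], we only use dual points with $u_{\mathcal I}=0$, and we include this condition in the word *feasible*. Direct substitution gives
$$\mathrm{Gap}_\lambda(x,u):=P_\lambda(x)-D_\lambda(\theta)=\sum_{i\notin\mathcal I}y_i\,\psi\Big(\frac{u_i([Ax]_i+\epsilon)}{y_i}\Big)+\langle c-A^{\mathsf T}u,x\rangle.\tag{3}$$
The relative margin of atom $j$ is $\delta_j=1-a_j^{\mathsf T}u^\star/c_j\in[0,1]$.

### 2.2. Safe Box

The following elementary variant of the rules in [1, 2] has no constant that depends on $A$.

**Proposition 1 (Screening rule).** *Let $(x,u)$ be feasible, with $r:=\sqrt{2\,\mathrm{Gap}_\lambda(x,u)/y_{\min}}<1$. Then, for every solution $x^\star$,*
$$a_j^{\mathsf T}u<(1-r)c_j\implies x_j^\star=0.\tag{4}$$
*The test succeeds whenever $\delta_j>0$ and $\delta_j\ge2r$.*

*Proof.* Since $\mathrm{Gap}_\lambda(x^\star,u)\le\mathrm{Gap}_\lambda(x,u)$, equations (2) and (3) give $\psi(u_i/u_i^\star)\le r^2/2$ for $i\notin\mathcal I$. We have $\psi(t)\ge(1-t)^2/2$ for $t\le1$ and $\psi(t)\ge(1-1/t)^2/2$ for $t\ge1$. Hence $(1-r)u^\star\le u\le u^\star/(1-r)$. The first inequality and (2) prove (4). The second gives $a_j^{\mathsf T}u/c_j\le(1-\delta_j)/(1-r)$, which is less than $1-r$ under the stated conditions. □

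### 2.3. Cost of a Certificate

**Theorem 1.** *Let $0<\varepsilon_{\rm gap}\le N$, $\tau=\varepsilon_{\rm gap}/N$ and $\Lambda=100\log((m+n)/\tau)$. With probability one, Algorithm 1 returns a feasible pair with $\mathrm{Gap}_\lambda(x,u)\le\varepsilon_{\rm gap}$. Its expected number of operations is*
$$O\Big(\Lambda^3Z+\Lambda^8\sqrt{Z(m+n)/\tau}\Big),$$
*with an absolute implied constant.*

Taking $\varepsilon_{\rm gap}=y_{\min}\delta^2/8$ and applying Proposition 1 gives the cost of screening.

**Corollary 1.** *For $\delta\in(0,1]$, all atoms with $\delta_j\ge\delta$ can be eliminated, with no false elimination, in expected time*
$$\tilde O\Big(Z+\frac1\delta\sqrt{Z(m+n)N/y_{\min}}\Big).$$

## 3. PROPOSED ALGORITHM

After computing $c$, delete the rows in $\mathcal I$. We keep the letters $m$, $Z$ and $\Lambda$ for the reduced problem, since their values can only decrease. Put
$$p=y/N,\qquad b=\epsilon/N,\qquad B_{ij}=A_{ij}/c_j,\qquad \xi=cx/N.$$
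Dual feasibility becomes $u\ge0$, $B^{\mathsf T}u\le1$. By (3), the gap divided by $N$ is
$$\Gamma(\xi,u)=\sum_ip_i\psi(t_i)+\langle1-B^{\mathsf T}u,\xi\rangle,\qquad t=u(B\xi+b)/p.\tag{5}$$
Let $\mathcal D(u)=\sum_i(p_i\log u_i-bu_i)$. The dual error $E(u)=\mathcal D(u^\star)-\mathcal D(u)$ satisfies $E(u)=\Gamma(\xi^\star,u)\le\Gamma(\xi,u)$ for all $\xi\ge0$. By (2), $\|\xi^\star\|_1=\langle u^\star,B\xi^\star\rangle\le1$.

The algorithm has three layers. Section 3.1 reduces (1) to $O(\Lambda^2)$ Huber regressions. Section 3.2 reduces each regression to a sequence of fixed-point equations. Section 3.3 solves these equations by sampling entries of the dictionary.

### 3.1. Dual Update

Given a matrix $M$ and vectors $\sigma,q,\pi$, define
$$J(v)=\langle q,v\rangle-\|v\|_\pi^2,\qquad L(z,v)=\langle\sigma-M^{\mathsf T}v,z\rangle+J(v),\qquad f(z)=\max_{\|v\|_\infty\le1/2}L(z,v).$$
Set $C=\mathrm{Diag}(\pi)^{-1}M$ and $R=600\Lambda$. For $\vartheta\in[\tau/(34\Lambda R),\,1/600]$, we call the data *admissible* if:

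- **(A1)** $M\ge0$ has no zero row, $M^{\mathsf T}\mathbf 1\le1$, $0\le\sigma\le1$, $\pi>0$ and $q\le\pi$;
- **(A2)** $C^{\mathsf T}(\mathbf 1+M\mathbf 1)\le m+n$;
- **(A3)** some $z^\circ\ge0$ satisfies $f(z^\circ)\le R\vartheta$ and $\|z^\circ\|_1\le R$.

Condition (A2) will bound the cost of sampling. The point $z^\circ$ need not be known. On admissible data, the routine `Huber` of Section 3.2 returns $z\ge0$ and $v$ with
$$\|v\|_\infty\le\tfrac12,\qquad f(z)\le2J(v)+\vartheta,\qquad M^{\mathsf T}v\le\sigma+\vartheta.\tag{6}$$
Since $\Lambda\ge69$, every $\vartheta$ in the above range satisfies
$$\max\big(2n/\vartheta^2,\;36R\Lambda n/\vartheta\big)\le10^9\Lambda^4n/\tau^2\le e^\Lambda.\tag{7}$$

**Algorithm 1**

1. Initialize $u=u^{\rm in}$, where $u_i^{\rm in}=p_i/(b+\max_jB_{ij})$, and $\vartheta=1/600$.
2. Set $\nu=(1+u\,(B\mathbf 1))/(m+n)$, $\;\pi=p+4\vartheta\nu$ and $d=1+B^{\mathsf T}(u\nu/\pi)$.
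3. Set $M=\mathrm{Diag}(u)\,B\,\mathrm{Diag}(d)^{-1}$, $\;\sigma=(1-B^{\mathsf T}u)/d$ and $q=p-bu$.
4. Compute $(z,v)=\texttt{Huber}(M,\sigma,q,\pi,\vartheta)$ and $\xi'=z/d+\vartheta/n$.
5. If $\Gamma(\xi',u)\le\tau$, return $(N\xi'/c,\,u)$.
6. Set $u^+=\big(u\,(1+v-\vartheta\nu/\pi)+\vartheta u^{\rm in}\big)/(1+2\vartheta)$ and $\vartheta^+=(1-\frac1{64\Lambda})\vartheta$. Go to line 2 with $(u^+,\vartheta^+)$.

**Proposition 2.** *Algorithm 1 calls `Huber` only on admissible data and stops after $O(\Lambda^2)$ calls.*

*Proof.* We maintain the invariant
$$B^{\mathsf T}u\le1,\qquad u\ge\vartheta u^{\rm in}/2,\qquad E(u)\le R\vartheta,\qquad \vartheta\ge\tau/(34\Lambda R).$$
It holds initially. In particular, for $\xi=\mathbf 1/n$ we have $t_i\in[1/n,1]$ in (5), so $E(u^{\rm in})\le1+\log n\le\Lambda$. Feasibility implies $\sum_i\nu_i\le1$. Therefore
$$\sum_i(\pi_i-p_i)\le4\vartheta,\qquad \nu/\pi\le\frac1{4\vartheta},\qquad\sum_ip_i\nu_i/\pi_i\le1.\tag{8}$$

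*Comparison of the losses.* Let $H(t)=\max_{|v|\le1/2}\big(v(1-t)-v^2\big)$. This function equals $(t-1)^2/4$ on $[0,2]$ and $t/2-3/4$ beyond, and it is $\frac12$-Lipschitz. Since $v-v^2\le\log(1+v)$ for $v\ge-1/2$, we have $H\le\psi$.

Conversely, $\psi\le4H$ on $[2,\infty)$ and $\psi\le8H$ on $[\frac12,2]$. On $[e^{-\Lambda},\frac12]$ we have $\psi\le\Lambda$ and $H\ge1/16$. Thus $\psi(t)\le16\Lambda H(t)$ for all $t\ge e^{-\Lambda}$.

Let $F(\xi)$ denote (5) with $H$ in place of $\psi$. As $q-M(d\xi)=p(1-t)$, (8) gives
$$F(\xi)-\vartheta\le f(d\xi)\le F(\xi)\le\Gamma(\xi,u).\tag{9}$$

*Admissibility.* Condition (A1) follows from $d\ge1$. Next, $1+M\mathbf 1\le(m+n)\nu$ and $C^{\mathsf T}\nu=(d-1)/d$, which proves (A2). For (A3), take $z^\circ=d\xi^\star$. Then $f(z^\circ)\le E(u)\le R\vartheta$. With $t$ evaluated at $\xi^\star$, the inequality $t\le2+2H(t)$ and (8) give
$$\|z^\circ\|_1\le1+\sum_i\frac{\nu_i}{\pi_i}p_it_i\le3+\frac{E(u)}{2\vartheta}\le R.$$

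*Dual progress.* By (6), $B^{\mathsf T}(uv)\le1-B^{\mathsf T}u+\vartheta d$. Hence $B^{\mathsf T}\big(u(1+v-\vartheta\nu/\pi)\big)\le1+\vartheta$, and $B^{\mathsf T}u^+\le1$. Moreover $1+v-\vartheta\nu/\pi\ge1/4$. This gives both $u^+\ge\vartheta u^{\rm in}/2$ and
$$\log(1+v-\vartheta\nu/\pi)\ge v-v^2-4\vartheta\nu/\pi.$$
Using (8) and $b\|u^{\rm in}\|_1\le1$, we obtain
$$E(u)-E(u^+)\ge\sum_ip_i(v_i-v_i^2)-4\vartheta-2\vartheta-b\langle u,v\rangle-\vartheta\ge J(v)-7\vartheta.$$

*Primal recovery.* At $\xi'$ we have $t\ge\vartheta^2/(2n)\ge e^{-\Lambda}$ by (7). The function $F$ is $1$-Lipschitz for $\|\cdot\|_1$. By (9) and (6),
$$E(u)\le\Gamma(\xi',u)\le16\Lambda\big(f(z)+2\vartheta\big)\le32\Lambda\big(E(u)-E(u^+)\big)+272\Lambda\vartheta.$$
It follows that $E(u^+)\le(1-\frac1{32\Lambda})R\vartheta+8.5\,\vartheta\le R\vartheta^+$, and also that $\Gamma(\xi',u)\le33\Lambda R\vartheta$. If the algorithm continues, then $\vartheta>\tau/(33\Lambda R)$, so $\vartheta^+\ge\tau/(34\Lambda R)$. The invariant is restored, and the geometric decrease of $\vartheta$ bounds the number of calls. □

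### 3.2. Primal Update

The routine `Huber` is a proximal point method for $L$. It is Euclidean in $v$ and entropic in $z=\omega e^h$, where $h\ge0$. Its parameters are
$$K=\Big\lceil\frac18\sqrt{\frac{m+n}{Z\vartheta}}\Big\rceil,\quad\alpha=\frac{K\vartheta}\Lambda,\quad\kappa=\frac1{(2K+2)\alpha},\quad\omega=\frac\vartheta{12n},\quad\zeta=\frac\vartheta{40R\Lambda}.$$
Since $K\le1/(4\sqrt\vartheta)$, we have $\kappa\ge4\Lambda$.

Start from $h^0=0$ and $v^0=0$. At step $k=1,\dots,K$, set
$$\hat v=\max\Big(-\frac12,\frac{2Kv^{k-1}+q/\pi}{2K+2}\Big),\quad\ell=(2K+2)\big(\hat v+\tfrac12\big),\quad\gamma=h^{k-1}+\frac{M^{\mathsf T}\hat v-\sigma}\alpha,$$
$$T(h)=\big[\gamma-\kappa M^{\mathsf T}\min(\omega Ce^h,\ell)\big]_+ .\tag{10}$$
Find $\tilde h$ with $\|\tilde h-T(\tilde h)\|_\infty\le\zeta$, and put
$$\tilde z=\omega e^{\tilde h},\qquad v^k=\hat v-\frac{\min(C\tilde z,\ell)}{2K+2},\qquad h^k=T(\tilde h),\qquad z^k=\omega e^{h^k}.$$
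The output consists of the averages $\bar z$ and $\bar v$ over $k=1,\dots,K$.

**Proposition 3.** *For admissible data and any valid choices of $\tilde h$, the output satisfies (6). At every step,*
$$\|z^k\|_1\le3R\Lambda,\qquad h^k\le\Lambda,\qquad\|v^k\|_\pi^2\le3R\vartheta,\qquad\gamma\le3\kappa.\tag{11}$$

*Proof.* Let $g^k=\sigma-M^{\mathsf T}v^k$ and $\Phi_k=\|z^k\|_1$. Because $q\le\pi$, induction gives $\hat v\le1/2$. Thus $v^k$ maximizes $L(\tilde z,v)-K\|v-v^{k-1}\|_\pi^2$ over $\|v\|_\infty\le1/2$. Also $\|\tilde z-z^k\|_1\le2\zeta\Phi_k$. For every $v$ in the box, it follows that
$$L(z^k,v)-L(z^k,v^k)\le K\|v-v^{k-1}\|_\pi^2-K\|v-v^k\|_\pi^2+2\zeta\Phi_k.$$

Next, $h^k=[h^{k-1}-g^k/\alpha]_+$ and $g^k\le2$. Coordinates where the positive part is active have $z_j^k=\omega$. Convexity of the exponential therefore gives
$$\alpha(\Phi_k-\Phi_{k-1})\le\alpha\langle z^k,h^k-h^{k-1}\rangle\le-\langle g^k,z^k\rangle+2n\omega.$$
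Add the two inequalities, use $L(z^k,v^k)=\langle g^k,z^k\rangle+J(v^k)$, and sum over the steps. Let $\bar\Phi$ be the largest $\Phi_l$ among the steps performed so far. Since $\alpha\Phi_0+2n\omega K\le K\vartheta/4$,
$$\sum_{l=1}^k\big(L(z^l,v)-J(v^l)\big)+\alpha\Phi_k+K\|v-v^k\|_\pi^2\le K\big(\|v\|_\pi^2+\vartheta/4+2\zeta\bar\Phi\big).\tag{12}$$

We have $-\sum_{l=1}^kg^l\le\alpha h^k$ and $h^k\le\log(\Phi_k/\omega)$. By (A3),
$$\sum_{l=1}^kJ(v^l)=\sum_{l=1}^k\big(L(z^\circ,v^l)-\langle g^l,z^\circ\rangle\big)\le KR\vartheta+\alpha R\log(\bar\Phi/\omega).$$
By (7), $\log(3R\Lambda/\omega)\le\Lambda$, so $\log(\bar\Phi/\omega)\le\Lambda+\bar\Phi/(3R\Lambda)$. Take $v=0$ in (12), note that $L(z^l,0)\ge0$, and divide by $\alpha$:
$$\Phi_k+\frac\Lambda\vartheta\|v^k\|_\pi^2\le2R\Lambda+\frac\Lambda4+\frac{\bar\Phi}{3\Lambda}+\frac{\bar\Phi}{20R}\le2.1\,R\Lambda+\frac{\bar\Phi}{10}.$$
Maximizing over $k$ gives $\bar\Phi\le3R\Lambda$, and the first three bounds in (11) follow.

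For the fourth, $\hat v-v^{k-1}\le2/(2K+2)$. Also $-g^{k-1}/\alpha\le h^{k-1}$, which for $k=1$ follows from $\sigma\ge0$. Hence $\gamma\le2\Lambda+2\kappa\le3\kappa$.

Finally, $M^{\mathsf T}\bar v-\sigma\le\alpha h^K/K\le\vartheta$. By concavity of $J$, (12) at $k=K$ gives
$$L(\bar z,v)-\|v\|_\pi^2\le J(\bar v)+\vartheta/2.$$
Take for $v$ one half of the maximizer that defines $f(\bar z)$. The left side is then at least $f(\bar z)/2$, which proves (6). □

### 3.3. Sampled Update

It remains to solve $h=T(h)$ with few exact matrix products. We use a variance-reduced estimator that is never negative.

**Lemma 1.** *Let $W$ be $C$ or $M^{\mathsf T}$, and fix an anchor $x^a\ge0$. After $O(Z)$ preprocessing, for any $x\ge0$ and $\rho>0$, one can draw $X=\mathrm{Est}(W,x^a,x,\rho)\ge0$ in expected time $O(m+n+\|Wx^a\|_1+\|W\rho\|_1)$ such that*
$$\mathbb EX=Wx,\qquad\operatorname{Var}X_i\le[W\chi]_i,\qquad\mathbb Ee^{-sX_i}\le e^{-s[Wx]_i+s^2[W\chi]_i}\quad(0\le s\le1),$$
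*where $\chi=[x^a-x]_+^2/x^a+[x-x^a]_+^2/\rho$.*

*Proof.* Fix $i$ and let $w=[Wx^a]_i$. Draw $\lceil w\rceil$ independent indices $j$ with probabilities $W_{ij}x_j^a/w$. Let $X_i^-\in[0,w]$ be the sum of the corresponding terms $\frac w{\lceil w\rceil}[1-x_j/x_j^a]_+$.

Independently, draw $\Pi_{ij}\sim\mathrm{Poisson}(W_{ij}\rho_j)$ and let $X_i^+=\sum_j\Pi_{ij}[x_j-x_j^a]_+/\rho_j$. Set $X_i=w-X_i^-+X_i^+$, which is non-negative and unbiased.

The terms of $X_i^-$ lie in $[0,1]$, and their second moments sum to at most the first part of $[W\chi]_i$. The variance of $X_i^+$ equals the second part. For the exponential bound, apply $e^a\le1+a+a^2$ on $[0,1]$ to the terms of $X_i^-$, and use $e^{-a}-1\le-a+a^2$ in the Poisson Laplace transform.

Alias tables [24] for the rows and columns take $O(Z)$ time to build and $O(1)$ time per draw. To generate the $\Pi_{ij}$, draw the Poisson total of each column, in time linear in its value, and distribute it among the rows. □

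In particular, the $i$-th entry of $\mathrm{Est}(C,0,z,z)$ is Poisson with mean $[Cz]_i$. Set $\beta=10^{-5}$ and $\eta=\beta/\kappa$. The state of the iteration is a pair $(h,t)\ge0$, where $t$ now denotes a running average of estimates of $Cz$.

**Algorithm 2** (one epoch, starting from $(h^a,t^a)$)

Set $z^a=\omega e^{h^a}$ and $\mu^a=\min(t^a,\ell)$. Repeat $\lfloor1/\eta\rfloor$ times, with fresh randomness in each call:

1. $z\leftarrow\omega e^h$, $\quad\hat w\leftarrow\mathrm{Est}(C,z^a,z,z)$, $\quad\hat w'\leftarrow\mathrm{Est}(C,0,z,z)$
2. $t\leftarrow(t+\eta\hat w)/(1+\eta)$, $\quad\mu\leftarrow\min(t,\ell)$
3. $\hat s\leftarrow\mathrm{Est}(M^{\mathsf T},\mu^a,\mu,\,1+\mu+\hat w')$
4. $h\leftarrow[h+\eta\gamma-\beta\hat s]_+/(1+\eta)$

By (11), $T$ maps $[0,3\kappa]^n$ continuously into itself, so it has a fixed point $h^*$. Put
$$z^*=\omega e^{h^*},\quad w^*=Cz^*,\quad\mu^*=\min(w^*,\ell),\quad s^*=M^{\mathsf T}\mu^*,\quad\varpi=\max(1,s^*/3).$$
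Rows with $\ell_i=0$ have $\mu_i\equiv0$ and are omitted from the convergence analysis. All other rows have $\mu_i^*>0$. Define
$$Q_j(h)=z_j^*\big(e^{h-h_j^*}-1-(h-h_j^*)\big),\qquad G_i(\mu)=2\mu_i^*\,\frac{\mu-\mu_i^*}{\mu+\mu_i^*},\qquad\Xi_i(t)=\int_{\mu_i^*}^tG_i(\min(a,\ell_i))\,da.$$
The Lyapunov function is
$$V=U+\kappa\sum_i\pi_i\Xi_i(t_i),\qquad U=\sum_j\varpi_jQ_j(h_j).$$
The function $G_i$ is bounded. This matches the fact that one step can lower $z_j$ by at most $z_j$, however large $\hat s_j$ is.

We use the following elementary properties.

- $Q_j$ is convex, and $Q_j(h_j)\ge(\sqrt{z_j}-\sqrt{z_j^*})^2$ for $z_j=\omega e^{h_j}$.
- $\Xi_i$ is convex and non-negative on $[0,\infty)$, and it vanishes at both $\mu_i^*$ and $w_i^*$.
- $\Xi_i'$ is $4$-Lipschitz. Hence $\Xi_i'(t)^2\le8\,\Xi_i(t)$ and $\Xi_i(t)\le2(t-\mu_i^*)^2$.

**Proposition 4.** *Let $V^a$ be the value of $V$ at the start of an epoch. Conditionally on the starting state, $\mathbb EV\le V^a$ throughout the epoch, and $\mathbb EV\le\frac34V^a$ at its end.*

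*Proof.* Consider one step $(h,t)\to(h^+,t^+)$, conditionally on the past. Write $w=Cz$, $\mu=\min(t^+,\ell)$ and
$$\Delta=\mu-\mu^a,\qquad\phi=\frac{\mu^*}{\mu+\mu^*},\qquad\phi^a=\frac{\mu^*}{\mu^a+\mu^*}.$$
We drop row indices in scalar inequalities.

Since $\hat w\ge0$ and the epoch has at most $1/\eta$ steps, $t^+\ge t^a/3$. Thus $\mu\ge\mu^a/3$ and $\phi\le3\phi^a$. It follows that $\phi|\Delta|\le\frac12|G(\mu)|+\frac32|G(\mu^a)|$, and therefore
$$\phi^2\Delta^2\le20\big(\Xi(t^+)+\Xi(t^a)\big).\tag{13}$$

*Step 1: the columns.* Let $\iota_j=\beta(\hat s_j-s_j^*)/\varpi_j$. We claim that
$$\eta\gamma_j-\beta\hat s_j\le\eta h_j^*-\iota_j,\qquad\text{with equality if }h_j^*>0.$$
If $\varpi_j=1$, this follows from $h_j^*=[\gamma_j-\kappa s_j^*]_+$. If $\varpi_j>1$, then $h_j^*=0$ and $s_j^*/\varpi_j=3$, and the claim follows from $\gamma_j\le3\kappa$ and $\hat s_j\ge0$.

Consequently $h_j^+$ lies between $h_j^*$ and $(h_j-\iota_j+\eta h_j^*)/(1+\eta)$. By convexity,
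$$(1+\eta)Q_j(h_j^+)\le Q_j(h_j-\iota_j)=Q_j(h_j)+z_j^*\iota_j-z_j(1-e^{-\iota_j}).\tag{14}$$

Condition also on $\hat w$ and $\hat w'$, and set
$$\chi=\frac{[-\Delta]_+^2}{\mu^a}+\frac{[\Delta]_+^2}{1+\mu+\hat w'}\le3\mu,\qquad\tilde\mu=\mu-\beta\chi\ge\frac\mu2,\qquad\varrho=\frac{\tilde\mu}{\mu^*}-1\ge-1.$$
Lemma 1 with $s=\beta/\varpi_j\le\beta$ gives
$$\mathbb Ee^{-\iota_j}\le\exp\Big(-3\beta\sum_i\frac{M_{ij}\mu_i^*}{3\varpi_j}\varrho_i\Big).$$
The weights $M_{ij}\mu_i^*/(3\varpi_j)$ sum to at most one. The concave function $1-e^{-3\beta\varrho}$ vanishes at zero, and for $\varrho\ge-1$ it satisfies
$$1-e^{-3\beta\varrho}\ge\frac{3\beta\varrho}{1+3\beta\varrho}\ge\frac{3\beta\varrho}{1+\varrho/2}.$$
Jensen's inequality thus gives $\varpi_j\mathbb E(1-e^{-\iota_j})\ge\beta\sum_iM_{ij}G_i(\tilde\mu_i)$. Multiply (14) by $\varpi_j$, sum over $j$, and average over $\hat w$ and $\hat w'$:
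$$(1+\eta)\mathbb EU^+\le U+\beta\,\mathbb E\sum_i\pi_i\big(w_i^*(\mu_i-\mu_i^*)-w_iG_i(\tilde\mu_i)\big).\tag{15}$$

*Step 2: the noise in $\hat s$.* Introduce the convex function
$$\Theta(t)=24\beta(\phi^a)^2[\mu^a-t]_+^3/\mu^a,$$
and let $\tilde\Xi=\Xi+\Theta$. Then $\Theta\ge0$, $\Theta(t^a)=0$, and $\tilde\Xi'$ is $5$-Lipschitz. Since $[-\Delta]_+=[\mu^a-t^+]_+$ and $\phi\le3\phi^a$,
$$G(\mu)-G(\tilde\mu)=\frac{4(\mu^*)^2\beta\chi}{(\mu+\mu^*)(\tilde\mu+\mu^*)}\le8\beta\phi^2\chi\le-\Theta'(t^+)+\frac{8\beta\phi^2[\Delta]_+^2}{1+\hat w'}.$$
The variable $\hat w'$ is Poisson with mean $w$ and is independent of $t^+$. As $\mathbb E[w/(1+\hat w')]=1-e^{-w}\le1$, we get
$$\mathbb E\big[-wG(\tilde\mu)\big]\le\mathbb E\big[-w\,\tilde\Xi'(t^+)+8\beta\phi^2[\Delta]_+^2\big].\tag{16}$$

*Step 3: the rows.* We have $t^+-t=\eta(\hat w-t^+)$. Convexity of $\tilde\Xi$ and the Lipschitz bound on $\tilde\Xi'$ give
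$$\mathbb E\,\tilde\Xi(t^+)-\tilde\Xi(t)\le\eta\,\mathbb E\big[\tilde\Xi'(t^+)(w-t^+)\big]+5\eta^2\operatorname{Var}\hat w.\tag{17}$$
By Lemma 1 and (A1),
$$\sum_i\pi_i\operatorname{Var}\hat w_i\le\sum_j\frac{(z_j-z_j^a)^2}{\max(z_j,z_j^a)}\le4\sum_j\big(\sqrt{z_j}-\sqrt{z_j^a}\big)^2\le8(U+U^a).\tag{18}$$

*Step 4: cancellation.* Insert (16) in (15), and add (17) with weights $\kappa\pi_i$. Since $\kappa\eta=\beta$, the terms $w\,\tilde\Xi'(t^+)$ cancel. Apart from the variance term, row $i$ then contributes $\beta\pi_i\,\mathbb E\,\Omega_i$, where
$$\Omega=w^*(\mu-\mu^*)-t^+G(\mu)-t^+\Theta'(t^+)+8\beta\phi^2[\Delta]_+^2.$$
The ratio $\mu/\mu^*$ lies between $1$ and $t^+/w^*$. Hence
$$t^+G(\mu)-w^*(\mu-\mu^*)=G(\mu)\Big(t^+-w^*-\frac{w^*}2\Big(\frac\mu{\mu^*}-1\Big)\Big)\ge\frac12G(\mu)(t^+-w^*)\ge\frac12\Xi(t^+).$$
When $\Delta<0$ we have $\phi^a\le\phi$, so
$$-t^+\Theta'(t^+)+\tfrac12\Theta(t^+)\le84\beta\phi^2[-\Delta]_+^2.$$
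Together with (13), these bounds yield
$$\Omega\le-\tfrac12\tilde\Xi(t^+)+1680\,\beta\big(\Xi(t^+)+\Xi(t^a)\big).$$

Let $\tilde V=U+\kappa\sum_i\pi_i\tilde\Xi_i(t_i)$. It dominates $V$ and equals $V^a$ at the start of the epoch. By (18), the variance term is at most $40\beta\eta(U+U^a)$. With $\beta=10^{-5}$, we conclude that
$$(1+0.48\eta)\,\mathbb E\tilde V^+\le(1+40\beta\eta)\tilde V+0.02\,\eta V^a,$$
and so $\mathbb E\tilde V^+\le(1-0.4\eta)\tilde V+0.02\,\eta V^a$. Induction gives $\mathbb E\tilde V\le V^a$ at every step. After $\lfloor1/\eta\rfloor$ steps it gives $\mathbb E\tilde V\le(e^{-0.39}+0.05)V^a\le\frac34V^a$. □

### 3.4. Proof of Theorem 1

To find $\tilde h$ at step $k$ of `Huber`, start from
$$h=0,\qquad t^{\rm in}=(2K+2)[\hat v-v^{k-1}]_+\le2.$$
Run $O(\Lambda)$ epochs and test $\|h-T(h)\|_\infty\le\zeta$ exactly. If the test fails, start again with fresh randomness.

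*Initial value of $V$.* The fixed point $h^*$ is itself a valid choice of $\tilde h$. Hence (11) applies to $z^*$, $h^*$ and $v^*=\hat v-\mu^*/(2K+2)$. We have $|t^{\rm in}-\mu^*|\le(2K+2)|v^*-v^{k-1}|$, and $\varpi_j=1$ whenever $h_j^*>0$. Therefore
$$V^{\rm in}\le\langle z^*,h^*\rangle+2\kappa\|t^{\rm in}-\mu^*\|_\pi^2\le3R\Lambda^2+96R\Lambda=O(\Lambda^3).$$

*Success of an attempt.* As $h,h^*\ge0$, we have $V\ge\omega\|h-h^*\|_\infty^2/4$. By (A1), the map $T$ is Lipschitz for $\|\cdot\|_\infty$ with constant $\kappa\|\ell\|_\infty\le1/\alpha$. The test therefore succeeds once
$$V\le\frac{\omega\zeta^2}{4(1+1/\alpha)^2}.$$
This threshold is at least $e^{-O(\Lambda)}$. By Proposition 4 and Markov's inequality, $O(\Lambda)$ epochs succeed with probability at least $1/2$. The expected cost of all attempts is thus at most twice that of one attempt.

*Cost of an attempt.* At every step, $\mathbb E\|z\|_1\le2\|z^*\|_1+2\,\mathbb EV=O(\Lambda^3)$. Condition (A2) gives
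$$\langle\mathbf 1+M\mathbf 1,\,Cz\rangle\le(m+n)\|z\|_1.$$
Moreover $\|M\mathbf 1\|_1\le n$ and $\mu\le t$, and $\mathbb Et$ is a convex combination of $t^{\rm in}$ and earlier values of $\mathbb E\,Cz$. The same bounds hold for the anchors. By Lemma 1, each step of Algorithm 2 therefore costs $O((m+n)\Lambda^3)$ in expectation. An epoch has $O(\kappa)$ steps and $O(Z)$ preprocessing, so finding $\tilde h$ costs $O\big(\Lambda Z+\Lambda^4\kappa(m+n)\big)$.

*Total cost.* The choice of $K$ gives
$$KZ\le Z+\sqrt{Z(m+n)/\vartheta},\qquad K\kappa(m+n)\le4\Lambda\sqrt{Z(m+n)/\vartheta}.$$
Since $1/\vartheta=O(\Lambda^2/\tau)$, one call to `Huber` costs $O\big(\Lambda Z+\Lambda^6\sqrt{Z(m+n)/\tau}\big)$ in expectation, whatever the history. By Proposition 2 there are $O(\Lambda^2)$ calls, and the other lines of Algorithm 1 cost $O(Z)$ per call. The returned pair is feasible, and its gap has been checked in line 5. □

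## 4. EXAMPLES

### 4.1. Dense Count Data

Let $A$ be dense with $n\ge m$, and let $y$ have integer entries with mean $\bar y=N/m$. Theorem 1 certifies a gap $\varepsilon_{\rm gap}$ at the cost of $\tilde O\big(1+\sqrt{\bar y/\varepsilon_{\rm gap}}\big)$ passes. Corollary 1 screens all atoms of margin at least $\delta$ at the cost of $\tilde O(1+\sqrt{\bar y}/\delta)$ passes. The dimensions enter these counts only through logarithms.

Table 1 compares the bounds. A gap of one means that the penalized likelihood is within a factor $e$ of its maximum.

| Method | General bound | Dense, $n\ge m$, $N=\Theta(m)$, $\varepsilon_{\rm gap}=1$ |
|---|---|---|
| Stochastic dual averaging [14] | $n^2/\tau^2$ | $m^2n^2$ |
| Multiplicative updates [6] | $Z/\tau$ | $m^2n$ |
| Theorem 1 | $Z+\sqrt{Z(m+n)/\tau}$ | $mn$ |

Table 1: Operation counts up to logarithms, with $\tau=\varepsilon_{\rm gap}/N$. The first two rows bound the primal error for $\epsilon=0$.

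### 4.2. A Lower Bound

**Proposition 5.** *Let $m,n\ge2$, $\lambda>0$ and $\epsilon=0$. There is an instance with $y\in\{0,1\}^m$ on which any safe procedure that eliminates all atoms of margin at least $1/2$ must read $(m-1)(n-1)$ entries of $A$.*

*Proof.* Take $y=a_1=(0,1,\dots,1)^{\mathsf T}$, and $a_j=(c_1,1,\dots,1)^{\mathsf T}$ for $j\ge2$. The solution uses only the first atom. It has $u_i^\star=c_1/(m-1)>1$ for $i\ge2$, and $\delta_j=1/2$ for $j\ge2$.

Suppose that an entry $A_{ij}$ with $i,j\ge2$ is not read. Since $u_i^\star>1$, increasing this entry enough makes $a_j^{\mathsf T}u^\star>c_j$. A solution of the modified problem with $x_j=0$ would also solve the problem without column $j$. It would then have dual point $u^\star$, which is now infeasible. Every solution of the modified problem thus uses atom $j$, and eliminating it is unsafe. □

## 5. CONCLUSION

The certificate needed for safe screening with the KL divergence can be computed in expected time $\tilde O\big(Z+\sqrt{Z(m+n)N/\varepsilon_{\rm gap}}\big)$, with no rank, conditioning or scaling assumption. For dense overcomplete dictionaries and counts of bounded mean, screening at a fixed margin costs as much as reading the dictionary, up to logarithms. With $b=0$, the normalized problem (5) also covers mixture weights, log-optimal portfolios and proportional fairness, so the same bound holds for them.

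The result is a complexity bound. Its constants and logarithmic powers are large, and we report no experiments. We do not know whether the square-root term is optimal when it dominates.
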